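# Estimating Many Treatment Effects under Algorithmic Interference: An Information Budget Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content platforms test allocation algorithms in creator-side experiments, where competition for exposure biases the usual estimators. Standard remedies model the competition, assume that the update is a small perturbation, or accept a variance exponential in the number $K$ of competing creators. We show that running many experiments at once can replace such assumptions, on average over the experiments. Consider $L$ concurrent experiments with independent 50/50 assignments, outcomes in $[0,1]$, and no feedback across viewer queries. We prove that the absolute biases of a linear estimator of the $L$ global treatment effects sum to at most 16 times the information that the allocation needs about the assignments. If the highest score wins, and each creator's score and response are arbitrary functions of its own assignments, this information is at most $2\ln K+5$ for every $L$. Related bounds cover greedy slates and viewer sessions. For the highest-score rule with $N$ effective queries, large $K$, and $KL\le N\le e^{\sqrt K}$, the minimax average absolute error has order $\min\{1,\ln K/L\}+\sqrt{K/N}$. Estimators that see only the exposed creator's assignments cannot beat order $L^{-1/2}$ in the worst case. One runner-up holdout, shared by all experiments, removes the factor $K$ from the variance.

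## 1. Introduction

A platform that wants to change its ranking algorithm often assigns the new version to a random half of its creators. Treated and control creators then compete for the same viewers. The decision to launch depends on the global treatment effect (GTE), which compares treating all creators with treating none. The experiment almost never shows either situation.

Zhan, Han, Hu, and Jiang (2024) document that difference-in-means estimators can get the sign of this effect wrong. They recover the GTE from a logit model of exposure and a separate model of viewer response. Their model-free alternative, inverse propensity weighting, has a variance exponential in the size $K$ of the consideration set. For a single experiment this difficulty is real: some ranking algorithms reveal their GTE only when all $K$ competitors happen to share an arm.

Zhan et al. also note that platforms run hundreds of orthogonal experiments at the same time. In their account this is an obstacle, because it makes double-sided designs unaffordable. We show that it also limits how much damage interference can do. The hard case for one experiment cannot occur for many experiments together.

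The reason is that an allocation uses little information. To find a winner among $K$ creators, it suffices to learn $O(\log K)$ bits about their assignments, no matter how many experiments enter their scores. An experiment's outcome can depend nonlinearly on its treated fraction only to the extent that it uses some of those bits. Independent experiments have to share them.

We develop this idea in three steps.

First, we prove an *information budget* for interference (Theorem 1). Let $\tau_l$ be the GTE of experiment $l$, and let $\tau_l^{\rm lin}$ be its linear extrapolation from the 50/50 split. For any bounded outcomes,

$$\sum_{l=1}^L|\tau_l-\tau_l^{\rm lin}|\le 16B,$$

where $B$ is an information cost of computing the outcome of a query.

Second, we bound $B$ (Theorem 2). If the highest score wins, and scores and responses depend on each creator's own assignments, then $B\le2\ln K+5$. We assume nothing about noise, overlap, smoothness, or the size of the updates. The experiments may interact in any way within a creator's score. Greedy slates and sessions with viewer dynamics cost $O(\log K)$ per position.

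Third, we determine how well the effects can be estimated. Suppose there are $n$ queries, each creator appears in at most $d$ of them, and $N=n/d$. For the highest-score rule, a closed-form estimator has average absolute error

$$O\!\left(\frac{\ln K}{L}+\sqrt{\frac KN}\right).$$

This is minimax optimal when $K$ is large, $L\ge\ln K$, and $KL\le N\le e^{\sqrt K}$ (Theorems 3 and 5). By comparison, all $L$ effects can have order $L^{-1/2}$, and difference in means can miss them entirely (Proposition 1). Occasionally showing the runner-up removes $K$ from the second term (Theorem 4).

These guarantees hold on average over the experiments. They do not certify a particular experiment, and they exclude feedback across queries, such as budget pacing.

### 1.1. Related Literature

Much of the work on marketplace interference analyzes a structural model (Johari et al. 2022, Bright et al. 2022, Zhan et al. 2024, Chawla and Syrgkanis 2026, Johari and Murthy 2026). Other work changes the design. Counterfactual interleaving requires each creator's scores under both algorithms (Wang and Ba 2023), and isolating the arms thins the catalog (Shen et al. 2026). These papers treat one experiment at a time. Work on concurrent experiments mainly concerns infrastructure and interactions between treatments (Tang et al. 2010, Ye et al. 2023, Hosseini 2026).

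Our linear estimator is not new. Up to centering, it is the sum of the direct and indirect effect estimators of Hu et al. (2022), and the first-order estimator of Cortez-Rodriguez et al. (2023). It is unbiased for the GTE when outcomes are linear in the assignments. Farias et al. (2022, 2023) show that related estimators in dynamic systems have second-order bias when the intervention is a small perturbation. We bound the bias without assuming linearity or a small perturbation, and we prove a matching lower bound.

The tools come from information complexity (Chakrabarti et al. 2001, Bar-Yossef et al. 2004), and our cost is in the spirit of the common information of Wyner (1975). The entropy step in Appendix A is the one used by Impagliazzo et al. (2014); see Barnes et al. (2020) for a Fisher information version. The closest mathematical precedents are the distributed data processing inequality of Braverman et al. (2016) and the bounds on Fourier growth of two-party protocols in Girish et al. (2023). To our knowledge, these ideas have not been used to bound the bias of global treatment effect estimates.

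## 2. Background on Concurrent Creator-Side Experiments

### 2.1. Design and Target Estimand

Each creator $c$ receives a vector $W_c=(W_{c,1},\dots,W_{c,L})\in\{-1,+1\}^L$. Here $W_{c,l}=+1$ means that $c$ is treated in experiment $l$. All signs are independent and fair, and they stay fixed throughout the experiments.

There are $n$ viewer queries. Query $i$ has a known consideration set $C_i$ with $2\le|C_i|\le K$. Its outcome $Y_i\in[0,1]$ is an unknown function of $(W_c)_{c\in C_i}$. Each creator belongs to at most $d$ sets, and we call $N=n/d$ the effective number of queries.

The analysis is design-based. Viewer tastes, score shocks, and response noise are part of the unknown functions, and expectations are over the randomization. If these ingredients are random and independent of $W$, our results apply conditionally on them.

For $p\in[-1,1]$, let $Q_l(p)$ be the expected average outcome when the signs of experiment $l$ are independent with mean $p$ and all other signs are fair. A change of measure gives

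$$Q_l(p)=\frac1n\sum_{i=1}^n\mathbb E\Big[Y_i\prod_{c\in C_i}(1+pW_{c,l})\Big].\tag{1}$$

The GTE of experiment $l$ and its linear extrapolation are

$$\tau_l=Q_l(1)-Q_l(-1),\qquad \tau_l^{\rm lin}=2Q_l'(0)=\frac2n\sum_{i=1}^n\mathbb E\Big[Y_i\sum_{c\in C_i}W_{c,l}\Big].\tag{2}$$

Thus $\tau_l$ compares launching and withdrawing update $l$ while the other experiments keep running. We judge an estimator $\hat\tau=(\hat\tau_1,\dots,\hat\tau_L)$ by

$$\mathrm{Err}(\hat\tau)=\frac1L\sum_{l=1}^L\mathbb E|\hat\tau_l-\tau_l|.$$

### 2.2. Ranking Markets

Our leading case is the allocation of one slot to the highest score.

**Definition 1 (Ranking Market).** For each query $i$ and creator $c\in C_i$, there are arbitrary functions $s_{i,c}:\{-1,1\}^L\to\mathbb R$ and $y_{i,c}:\{-1,1\}^L\to[0,1]$. The exposed creator and the outcome are

$$k_i^*=\arg\max_{c\in C_i}s_{i,c}(W_c),\qquad Y_i=y_{i,k_i^*}(W_{k_i^*}),$$

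with ties broken by a fixed priority order.

With bounded responses, the model of Zhan et al. (2024) is a special case once its Gumbel shocks are fixed. Definition 1 also allows correlated shocks, deterministic ranking, and unobserved factors that drive both scores and responses.

## 3. Interference Bias in Concurrent Experiments

### 3.1. A Toy Example

Take one experiment and a set of $K$ creators. Suppose treated creators always outrank control creators, and viewers engage only with control content. Then $Q(p)=((1-p)/2)^K$. The GTE is $-1$, while its linear extrapolation is $-2K2^{-K}$. Except with probability $2^{-K}$, the data look like those of a market where nobody ever engages.

Now try to make $r$ experiments equally decisive, by favoring creators who are treated in all $r$. Only about $K2^{-r}$ creators qualify. The construction therefore stops working once $r$ exceeds $\log_2K$. We will show that no choice of scores does better by more than a constant factor.

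### 3.2. Estimators That Ignore the Competitors

Concurrency does not rescue difference in means. Call an estimator *exposure-based* if it uses only the consideration sets and the records $(k_i^*,W_{k_i^*},Y_i)$. The Horvitz–Thompson and Hájek difference-in-means estimators are both of this type.

**Proposition 1 (Exposure-Based Estimators).** *Let $K\ge2$, and let $N=n/d\ge100$ be an integer. For every exposure-based estimator there is a ranking market with $\mathrm{Err}(\hat\tau)\ge1/(10\sqrt L)$.*

The proof is in Appendix D. It uses random markets in which every effect has mean of absolute value at least $1/(5\sqrt L)$.

Averaged over the draw of the market, each candidate is exposed with probability $1/K$ under every assignment. The mean response given the exposed creator is $1/2$. A logit exposure model therefore fits exactly, with zero scores. At these nuisance values, the debiased score of Zhan et al. (2024) is identically zero, so it also misses the effects. Their response model fails here because response noise and allocation noise are dependent.

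## 4. Modeling Interference through Information

### 4.1. The Information Budget

We measure interference by how much one must learn about the assignments to determine the outcome, when each creator discloses information separately. Entropy $\mathsf H$ and mutual information $I$ are in nats.

**Definition 2 (Information Cost).** A *certificate* for query $i$ is a discrete random variable $T$, jointly distributed with $W=(W_c)_{c\in C_i}$, such that

- (a) the vectors $W_c$, $c\in C_i$, are independent given $T$;
- (b) $Y_i=\mathbb E[g(T)\mid W]$ for some function $g$ with values in $[0,1]$.

Let $B_i$ be the infimum of $I(T;W)$ over certificates, and let $B=n^{-1}\sum_iB_i$.

A certificate always exists, since $T=W$ is one. It is used only in the analysis, and the platform never has to compute it.

**Theorem 1 (Information Budget).** *For any outcomes as in Section 2.1 and any $L$,*

$$\sum_{l=1}^L\ \sup_{0<|p|\le1}\frac{|Q_l(p)-Q_l(0)-pQ_l'(0)|}{p^2}\le8B.$$

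*Moreover,*

$$\sum_{l=1}^L|\tau_l-\tau_l^{\rm lin}|\le16B,\qquad\sum_{l=1}^L\tau_l^2\le24B.\tag{3}$$

The proof is in Appendix A. The two inequalities in (3) set two different scales. The average absolute effect can be as large as order $\sqrt{B/L}$, but the average error of linear extrapolation is at most $16B/L$. For every $\varepsilon>0$, at most $16B/\varepsilon$ experiments have an extrapolation error above $\varepsilon$.

### 4.2. The Information Cost of Ranking

Consider a procedure that makes a sequence of public announcements, each of one of two kinds.

- In a *contest*, some creators compute scores from their own assignments, and the identity of the highest scorer is announced. Ties follow a fixed order.
- In a *report*, one creator announces a bit whose probability depends on its own assignments.

The choice of the next step, the score functions, and the report probabilities may depend arbitrarily on earlier announcements. The procedure outputs a number in $[0,1]$ determined by the announcements.

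**Theorem 2 (Information Cost of Ranking).** *Suppose $Y_i$ is the expected output, given $W$, of a procedure with at most $J$ contests and $M$ reports. Then*

$$B_i\le J(2\ln K+4)+M\ln2.$$

*In particular, every ranking market has $B\le2\ln K+5$, and hence*

$$\sum_{l=1}^L|\tau_l-\tau_l^{\rm lin}|\le32\ln K+80.\tag{4}$$

The proof is in Appendix B. The winner's identity alone is not a certificate, because conditioning on it makes the scores dependent. We restore independence by also disclosing a coarse interval that separates the two highest scores, together with the identity of one competitor. The interval has bounded entropy for every collection of independent score distributions.

Theorem 2 also covers the following settings.

*Slates.* Suppose $J$ positions are filled greedily, with scores that may depend on the items already placed, as in diversity re-ranking. Let the outcome be any function of the ordered slate. Then $B\le J(2\ln K+4)$.

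*Viewer sessions.* Let a query be a session of at most $J$ exposures from a pool of $K$ creators, each followed by a binary reaction. Scores, reactions, and the decision to leave may depend arbitrarily on earlier exposures and reactions. Then $B\le J(2\ln K+5)$.

*List-wise algorithms.* If the outcome is any joint function of a $b$-bit summary of each creator's assignments, then $B\le Kb\ln2$.

### 4.3. Scope and Assumptions

Some restriction on the algorithm is necessary. Let $Y_i=1$ exactly when some experiment treats all $K$ candidates, and take $K\ge5$ and $L\le2^K/8$. Then $\tau_l\ge7/8$ and $0\le\tau_l^{\rm lin}\le2K2^{-K}$, so every experiment has an extrapolation error above $1/2$. Unrestricted interference can thus require exponentially many concurrent experiments, where ranking requires only logarithmically many.

Balanced splits are not essential. If every experiment treats a fraction $q$, extrapolating from that fraction has total error at most $2B\{q^{-2}+(1-q)^{-2}\}$ (Appendix A). Also, if the responses in query $i$ lie in an interval of length $\Delta_i$, rescaling multiplies the bound (4) by $n^{-1}\sum_i\Delta_i$.

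We have not optimized the constants. The results establish the dependence on $K$ and $L$, and (4) is numerically conservative for a few hundred experiments.

## 5. Estimation and Inference Procedure

### 5.1. Estimation from Standard Logs

Equation (2) suggests the estimator

$$\hat\tau_l^{\rm lin}=\frac1n\sum_{i=1}^n(2Y_i-1)\sum_{c\in C_i}W_{c,l}.\tag{5}$$

It needs the outcomes and the assignments within each consideration set. It uses no scores or covariates, and every query serves all $L$ experiments.

**Theorem 3 (Error of the Linear Estimator).** *For any outcomes as in Section 2.1, $\hat\tau_l^{\rm lin}$ has mean $\tau_l^{\rm lin}$ and variance at most $K/N$. Consequently,*

$$\mathrm{Err}(\hat\tau^{\rm lin})\le\frac{16B}{L}+\sqrt{\frac KN}.\tag{6}$$

The proof is in Appendix C. Write $e$ for the right side of (6), with $B$ replaced by a bound from Theorem 2. By Markov's inequality, the intervals $\hat\tau_l^{\rm lin}\pm e/\alpha$ miss an expected fraction at most $\alpha$ of the effects.

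Suppose also that the platform launches update $l$ when its estimate is positive. A wrong decision costs $|\tau_l|\le|\hat\tau_l^{\rm lin}-\tau_l|$. The expected cost per decision, with each decision evaluated while the other experiments run, is therefore at most $e$.

### 5.2. A Shared Runner-Up Holdout

In a ranking market, a small change to the design removes $K$ from the variance. Independently for each query, draw $Z_i\sim\mathrm{Bernoulli}(\eta)$, where $0<\eta\le1/2$. Show the top-ranked creator if $Z_i=0$ and the runner-up if $Z_i=1$. Let $Y_i^{\rm obs}$ be the response, and define

$$\hat\tau_l^{\rm run}=\frac2n\sum_{i=1}^nW_{k_i^*,l}\,Y_i^{\rm obs}\left(\frac{1-Z_i}{1-\eta}-\frac{Z_i}{\eta}\right).\tag{7}$$

Here $k_i^*$ is the top-ranked creator, whether or not it is shown. The estimator credits that creator with its response and charges it for the response it displaces. The target remains the GTE of the algorithm without the holdout.

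Let $n_c$ count the queries in which $c$ ranks first or second, and put $\kappa=\sum_c\mathbb E[(n_c/n)^2]$. Since $\sum_cn_c=2n$, we have $\kappa\le2/N$.

**Theorem 4 (Error with a Runner-Up Holdout).** *In every ranking market, $\hat\tau_l^{\rm run}$ has mean $\tau_l^{\rm lin}$, and*

$$\mathrm{Err}(\hat\tau^{\rm run})\le\frac{32\ln K+80}{L}+\sqrt{\frac8{\eta n}+32\kappa}.$$

The proof is in Appendix C. This bound does not restrict how often a creator is considered. Every consideration set may be the entire catalog, provided that the top two positions are spread over many creators.

### 5.3. Minimax Optimality

Let $N=n/d$ be an integer. Define $\mathcal R$ as the infimum, over estimators, of the worst-case value of $\mathrm{Err}$ over ranking markets with parameters $(n,d,K,L)$. Estimators may use the consideration sets, all assignments, the exposed creators, and the outcomes.

**Theorem 5 (Minimax Rate).** *There are absolute constants $K_0,c_0,C_0>0$ such that, for $K\ge K_0$ and $KL\le N\le e^{\sqrt K}$,*

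$$c_0\left(\min\Big\{1,\frac{\ln K}L\Big\}+\sqrt{\frac KN}\right)\le\mathcal R\le C_0\left(\min\Big\{1,\frac{\ln K}L\Big\}+\sqrt{\frac KN}\right).$$

*The lower bound $c_0\min\{1,\ln K/L\}$ holds even if the estimator also observes all realized scores and the responses to the top two creators in every query.*

The proof is in Appendix D. In this range, the minimax average error tends to zero exactly when $L/\ln K\to\infty$. Once $N\ge KL^2$, it has order $\min\{1,\ln K/L\}$, and no fitted choice model or higher-order correction improves the worst-case rate. Some upper limit on $N$ is necessary, because inverse propensity weighting becomes accurate when $N\gg2^K$.

## 6. Conclusion

A single creator-side experiment can hide its global effect from a very large sample. Concurrent experiments cannot all do so, because they share the limited information that a ranking uses. For the highest-score rule, their total extrapolation error is $O(\log K)$, and a linear estimator attains the minimax average error over the range in Theorem 5.

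Budgets and pacing remain open. They link queries to one another (Zhu et al. 2024), which can enlarge both the information cost and the set of creators relevant to an outcome. It would be useful to know which pacing rules keep these quantities small.

## Appendix A: Proof of Theorem 1 (Information Budget)

We use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, and the following deterministic bound.

**Lemma 1.** *Let $x_1,\dots,x_k\ge-1$, $\sigma=\sum_cx_c$, and $\rho=\sum_cx_c^2$. Then*

$$\prod_c(1+x_c)-1-\sigma\ge-3\rho-\tfrac34\sigma^2.$$

*Proof.* The function $\ln(1+x)-x+x^2$ has derivative $x(1+2x)/(1+x)$. It vanishes at $0$ and is positive at $-2/3$. Hence it is nonnegative on $[-2/3,\infty)$. If all $x_c\ge-2/3$, the product is therefore at least $e^{\sigma-\rho}\ge1+\sigma-\rho$.

Otherwise $\rho\ge4/9$. The product is nonnegative, and

$$1+\sigma\le\tfrac43+\tfrac34\sigma^2\le3\rho+\tfrac34\sigma^2.\qquad\square$$

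The left sides of the inequalities in Theorem 1 are convex in the curves $Q_l$, and these curves are averages over queries. It thus suffices to treat one query with a certificate $T$, and then take the infimum over certificates. Define

$$h_{c,l}=\mathbb E[W_{c,l}\mid T],\qquad v_l=\sum_c\mathbb E[h_{c,l}^2].$$

**Step I: The experiments share the information.** The signs are independent, and conditional entropy is subadditive. Hence

$$I(T;W)\ge\sum_{c,l}I(T;W_{c,l}).$$

A sign with mean $h$ has divergence at least $h^2/2$ from a fair sign. Therefore

$$\sum_lv_l\le2I(T;W).\tag{8}$$

**Step II: Each experiment's nonlinearity is bounded by its share.** Fix $l$ and $p$, and put $x_c=ph_{c,l}$. By (1) and properties (b) and (a), in that order,

$$Q_l(p)=\mathbb E\Big[g(T)\prod_c(1+pW_{c,l})\Big]=\mathbb E\Big[g(T)\prod_c(1+x_c)\Big].$$

With $R=\prod_c(1+x_c)-1-\sum_cx_c$, this gives

$$Q_l(p)-Q_l(0)-pQ_l'(0)=\mathbb E[g(T)R].$$

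Property (a) and unconditional independence imply

$$\mathbb E\prod_c(1+x_c)=1,\qquad\mathbb Ex_c=0,\qquad\mathbb E[x_cx_{c'}]=p^2\,\mathbb E[W_{c,l}W_{c',l}]=0\quad(c\ne c').$$

Thus $\mathbb ER=0$ and $\mathbb E(\sum_cx_c)^2=\mathbb E\sum_cx_c^2=p^2v_l$.

The positive and negative parts of $R$ have equal means, and $0\le g\le1$. Lemma 1 now gives

$$|\mathbb E[g(T)R]|\le\mathbb E[R_-]\le\tfrac{15}4p^2v_l\le4p^2v_l.\tag{9}$$

Summing over $l$ and using (8) proves the first claim. Taking $p=\pm1$ gives $|\tau_l-\tau_l^{\rm lin}|\le8v_l$, and hence the first inequality in (3).

**Step III: Size of the effects.** By Cauchy–Schwarz,

$$|\tau_l^{\rm lin}|=\Big|\mathbb E\Big[(2g(T)-1)\sum_ch_{c,l}\Big]\Big|\le\sqrt{v_l}.$$

Hence $|\tau_l|\le\min\{1,\sqrt{v_l}+8v_l\}$. Considering $v_l\le1/12$ and $v_l>1/12$ separately shows that $\tau_l^2\le12v_l$. Equation (8) completes the proof. $\square$

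**Unequal splits.** For treatment indicators $A_{c,l}\sim\mathrm{Bernoulli}(q)$, replace $W_{c,l}$ by $(A_{c,l}-q)/\{q(1-q)\}$, and compute information under this design. The two global policies correspond to $p=1-q$ and $p=-q$. Step II is unchanged, because $1+x_c$ is a conditional mean of a likelihood ratio and is nonnegative. Pinsker's inequality turns (8) into $\sum_lv_l\le I(T;W)/\{2q^2(1-q)^2\}$. Together with (9), this gives the bound in Section 4.3.

## Appendix B: Proof of Theorem 2 (Information Cost of Ranking)

**Lemma 2 (One Contest).** *Let at most $K$ vectors $W_c$ be independent, with arbitrary distributions on $\{-1,1\}^L$. For any contest, there is a discrete random variable $T$ that determines the winner, leaves the $W_c$ conditionally independent, and satisfies $\mathsf H(T)\le2\ln K+4$.*

*Proof.* The claim is trivial for one contestant, so assume there are at least two.

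**Step I: A common scale.** There are finitely many possible pairs of a creator and its score. Label them by distinct integers, in the order used by the contest, including tie-breaking. Add to each creator's label an independent uniform variable $\xi_c\in(0,1)$. The resulting scores $S_c$ are independent and continuously distributed, and they have the same winner.

Let $F$ be the distribution function of $\max_cS_c$, and put $G_c=F(S_c)$. The $G_c$ are independent, and their maximum is uniform on $[0,1]$.

**Step II: Separating the two highest scores.** The dyadic intervals of depth $s\ge0$ are

$$D_{s,j}=\big((j-1)2^{-s},\,j2^{-s}\big],\qquad 1\le j\le2^s,$$

with $0$ added to $D_{s,1}$.

The two largest $G_c$ lie in $D_{s,j}$ exactly when all $G_c\le j2^{-s}$ and at least two of them lie in $D_{s,j}$. The first event has probability $j2^{-s}$. Given that event, the $G_c$ remain independent, and at least one lies in $D_{s,j}$ with probability $1/j$.

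For independent events, the probability that at least two occur is at most the square of the probability that at least one occurs. To see this, condition on the first index that occurs. It follows that the two largest values lie in $D_{s,j}$ with probability at most $2^{-s}/j$. Summing over $j$,

$$\mathbb P(\text{the two largest share an interval of depth }s)\le2^{-s}(1+s\ln2).$$

Let $D$ be the deepest dyadic interval that contains the two largest values. It exists almost surely, and

$$\mathbb E[\mathrm{depth}(D)]\le\sum_{s\ge1}2^{-s}(1+s\ln2)=1+2\ln2.$$

The weights $3^{-s-1}$, assigned to each interval of depth $s$, sum to one. Gibbs' inequality therefore gives

$$\mathsf H(D)\le(2+2\ln2)\ln3<4.$$

**Step III: The certificate.** Let $D_-$ and $D_+$ be the left and right halves of $D$. Exactly one $G_c$ lies in $D_+$, and it belongs to the winner $k$. At least one lies in $D_-$; let $k'$ be the smallest such index.

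Put $T=(D,k,k')$, so that $\mathsf H(T)\le2\ln K+4$. A given value of $T$ occurs exactly when

- $G_k\in D_+$ and $G_{k'}\in D_-$;
- $G_c$ lies to the left of $D$ for every other $c<k'$;
- $G_c$ lies to the left of $D_+$ for every other $c>k'$.

Each condition concerns a single pair $(W_c,\xi_c)$. Conditioning on $T$ therefore preserves independence. $\square$

To prove Theorem 2, build a certificate one step at a time. Assume that the $W_c$ are independent given everything recorded so far.

For a contest, apply Lemma 2 to their current conditional distributions, with fresh variables $\xi_c$, and record its output. For a report, record the bit. Its likelihood involves only one $W_c$, so independence is again preserved, and its entropy is at most $\ln2$.

The final record $T$ satisfies (a). It determines all announcements, so it also satisfies (b). By the chain rule,

$$I(T;W)\le\mathsf H(T)\le J(2\ln K+4)+M\ln2.$$

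A ranking market needs one contest, after which the winner reports a bit with mean $y_{i,k_i^*}(W_{k_i^*})$. Thus $B\le2\ln K+5$, and (4) follows from Theorem 1. $\square$

## Appendix C: Proofs of Theorems 3 and 4 (Error of the Estimators)

### C.1. The Linear Estimator

Let $\psi_i=(2Y_i-1)\sum_{c\in C_i}W_{c,l}$. Equation (2) gives $\mathbb E\hat\tau_l^{\rm lin}=\tau_l^{\rm lin}$. Also $\mathbb E\psi_i^2\le K$.

Expand $\psi_i$ in the orthonormal basis of products of signs. Write $\widehat\psi_i(A)$ for the coefficient of a set $A$ of creator–experiment pairs. If $A$ is nonempty, this coefficient is nonzero for at most $d$ queries, since each such query must contain every creator in $A$. By Parseval's identity and Cauchy–Schwarz,

$$\mathrm{Var}\Big(\sum_i\psi_i\Big)=\sum_{A\ne\emptyset}\Big(\sum_i\widehat\psi_i(A)\Big)^2\le d\sum_i\mathbb E\psi_i^2\le dnK.$$

Hence $\mathrm{Var}(\hat\tau_l^{\rm lin})\le K/N$. Bounding the absolute error by the absolute bias plus the standard deviation, and applying Theorem 1, proves (6). $\square$

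### C.2. The Runner-Up Estimator

Let $Y_i^{-c}$ be the outcome when creator $c$ is removed from $C_i$. It does not depend on $W_c$, so

$$\mathbb E[W_{c,l}Y_i]=\mathbb E[W_{c,l}(Y_i-Y_i^{-c})].$$

The difference $Y_i-Y_i^{-c}$ vanishes unless $c=k_i^*$. In that case $Y_i^{-c}$ is the response $Y_i^{(2)}$ to the runner-up. Therefore

$$\Psi:=\mathbb E[\hat\tau_l^{\rm run}\mid W]=\frac2n\sum_iW_{k_i^*,l}\big(Y_i-Y_i^{(2)}\big)$$

has mean $\tau_l^{\rm lin}$.

Given $W$, the summands in (7) are independent, with second moments at most $1/(1-\eta)+1/\eta\le2/\eta$. Thus $\mathrm{Var}(\hat\tau_l^{\rm run}\mid W)\le8/(\eta n)$.

Let $\Psi^{(c)}$ and $n_c'$ be the values of $\Psi$ and $n_c$ after resampling $W_c$ independently. The inequality of Efron and Stein (1981) states that

$$\mathrm{Var}(\Psi)\le\frac12\sum_c\mathbb E\big(\Psi-\Psi^{(c)}\big)^2.$$

A summand of $\Psi$ can change only if $c$ is in the top two before or after resampling, and it then changes by at most $2$. Hence $|\Psi-\Psi^{(c)}|\le4(n_c+n_c')/n$. Since $n_c'$ has the same law as $n_c$, we obtain $\mathrm{Var}(\Psi)\le32\kappa$. The law of total variance and (4) complete the proof. $\square$

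## Appendix D: Proofs of Theorem 5 and Proposition 1 (Lower Bounds)

The upper bound in Theorem 5 follows from Theorems 2 and 3, together with the zero estimator, whose error is at most one.

For the lower bounds, take $N$ disjoint consideration sets of size $K$. Each set is used by $d$ queries with identical score and response functions.

### D.1. Decisive Experiments

Put

$$r=\min\left\{L,\ \left\lfloor\log_2\frac{K}{3\ln(8N)}\right\rfloor\right\}.$$

If $N\le e^{\sqrt K}$ and $K$ is large, then $r\ge\min\{L,\frac12\ln K\}$.

Call a creator *qualified* if it is treated in experiments $1,\dots,r$. Give qualified creators score $1$ and all others score $0$. In market 0, all responses are zero. In market 1, the response is zero for a qualified creator and one otherwise.

All effects vanish in market 0. In market 1, for $l\le r$, we have $Q_l(-1)=1$ and $Q_l(1)\le(1-2^{-r})^K\le1/4$. Thus $\sum_l|\tau_l|\ge3r/4$.

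Let $\mathcal E$ be the event that every set contains at least two qualified creators. Splitting each set into two parts of size at least $\lfloor K/2\rfloor\ge K/3$ shows that

$$\mathbb P(\mathcal E^c)\le2N\exp(-2^{-r}K/3)\le\tfrac14.$$

On $\mathcal E$, the two markets have the same scores, exposures, and responses to the top two creators. By the triangle inequality, the two errors of any estimator sum to at least $\frac34\cdot\frac{3r}{4L}$. Hence

$$\mathcal R\ge\frac r{4L},\tag{10}$$

even with the additional observations allowed in Theorem 5.

### D.2. A Hidden Competitor

Fix $t\le L^{-1/2}$ and $\theta\in\{-t,t\}^L$, and let $f_\theta(w)=\sin(\theta^\top w)$. For each consideration set, draw independently

- a uniform ordered pair $(j,j')$ of distinct members;
- a fair sign $\epsilon$ and a fair bit $\zeta$;
- a uniform variable $u\in[-1,1]$.

Let $X(w)=1$ if $u\le f_\theta(w)$, and $X(w)=-1$ otherwise. Creator $j$ has score $2$ if $X(W_j)=\epsilon$ and score $0$ otherwise, and its response is $\zeta$. Creator $j'$ has score $1$ and response $(1-\epsilon)/2$. All other creators have score $-1$ and response $0$.

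Every draw defines a ranking market. The worst-case error is therefore at least the error averaged over these draws and a uniformly random $\theta$.

**Distribution of the data.** Given $W$, creator $j$ wins with probability $1/2$, independently of $X(W_j)$. If $j'$ wins, the outcome is $(1+X(W_j))/2$. Averaging over the draw gives, for $y\in\{0,1\}$,

$$\mathbb P_\theta(k^*=k,Y=y\mid W)=\frac1{2K}\Big(1+\frac{2y-1}2\,\bar f_{\theta,k}\Big),\qquad\bar f_{\theta,k}=\frac1{K-1}\sum_{c\ne k}f_\theta(W_c),\tag{11}$$

where the sum is over the set. The data from different sets are independent.

**The effects.** By (11), $\mathbb E_\theta[Y\mid W]=\frac12+\frac1{4K}\sum_cf_\theta(W_c)$. The mean of $\tau_l$ over the draws is therefore

$$\bar\tau_l=\tfrac12\sin(\theta_l)\cos^{L-1}(t).$$

It has the sign of $\theta_l$. Since $Lt^2\le1$, we have $\cos^{L-1}(t)\ge1/2$ and $\sin t\ge0.84t$. Thus $|\bar\tau_l|\ge t/5$.

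For a fixed draw, the outcome of a set is a $[0,1]$-valued function of $W_j$ alone. Its $L$ effects are twice its first-order Fourier coefficients, so their squares sum to at most one. Averaging over $N$ independent sets and applying Cauchy–Schwarz gives

$$\frac1L\sum_l\mathbb E|\tau_l-\bar\tau_l|\le\frac1{\sqrt{NL}}.$$

Suppose that flipping any one coordinate of $\theta$ changes the law of the estimator's data by at most $\delta$ in total variation. For each $l$, pair the vectors $\theta$ that differ only in that coordinate. The triangle inequality gives $\mathbb E|\hat\tau_l-\bar\tau_l|\ge(1-\delta)t/5$ on average over each pair. This is Assouad's argument, and it yields

$$\sup\mathrm{Err}(\hat\tau)\ge\frac{(1-\delta)t}5-\frac1{\sqrt{NL}}.\tag{12}$$

**Proof of Proposition 1.** The function $f_\theta$ is odd, so it has mean zero. Integrating the competitors' assignments out of (11) shows that the law of $(k^*,W_{k^*},Y)$ does not depend on $\theta$. Apply (12) with $\delta=0$, $t=L^{-1/2}$, and $N\ge100$. $\square$

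**Completing the proof of Theorem 5.** Take $t=\frac14\sqrt{K/N}$, which is admissible because $N\ge KL$. Let $\theta'$ differ from $\theta$ in one coordinate. The function $f_\theta-f_{\theta'}$ has mean zero and is bounded by $2t$ in absolute value.

Every probability in (11) is at least $1/(4K)$. The chi-squared divergence for one set is therefore at most

$$\frac1{2K}\sum_k\mathbb E\big(\bar f_{\theta,k}-\bar f_{\theta',k}\big)^2\le\frac{2t^2}{K-1}\le\frac{4t^2}K.$$

Kullback–Leibler divergence is bounded by chi-squared divergence and adds over the $N$ sets. It is thus at most $1/4$ for the full data, and Pinsker's inequality gives $\delta\le3/8$. For $K\ge4096$, equation (12) implies

$$\mathcal R\ge\frac1{32}\sqrt{\frac KN}-\frac1{\sqrt{NL}}\ge\frac1{64}\sqrt{\frac KN}.$$

Combining this with (10) proves the lower bound. $\square$
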